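# A Complexity Dichotomy for Multi-Stage Optimization over Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the complexity of choosing a basis of a fixed matroid at each of several stages, when changes are penalized, bounded per item, bounded per stage, or bounded in total. For uniform matroids, this is multi-stage selection. Matroids are given by one basis and a list of cardinality constraints. For each variant and every minor-closed class of matroids, the problem is strongly NP-hard if the class contains one of at most seven explicit families, and solvable in randomized pseudo-polynomial time otherwise. If the class misses some uniform matroid, the second case is solvable in deterministic polynomial time.

In particular, selection with transition costs or with bounds per stage becomes strongly NP-hard once a single pair of items may not be chosen together. In contrast, it remains solvable in randomized pseudo-polynomial time when any explicit list of selections is forbidden. Selection with bounded total variation is polynomially equivalent to minimum-weight exact matching in bipartite graphs.

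## 1 Introduction

When a combinatorial decision is taken repeatedly under changing costs, the best solutions of consecutive stages may have little in common. Since changing a solution takes effort, one either charges for the changes or limits their number. This couples the stages and often turns an easy problem into a hard one.

Buchheim and Hügging [3] showed that Selection, the task of choosing $K$ out of $n$ items, largely escapes this effect. It stays tractable with transition costs and with a bound on the changes per stage, although it is strongly NP-hard with a bound on the changes per item. They left the case of a bound on the total number of changes open.

Behind their work lies a general question: which easy feasible sets remain easy when they are coupled over time? We answer it for the bases of matroids in any minor-closed class, when costs are polynomially bounded. Matroids cover Selection, nested cardinality constraints, and spanning trees.

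### 1.1 Related literature

Multi-stage versions of many tractable problems are NP-hard, for example of Perfect Matching [1] and of s-t-Path [8]. The multi-stage problem for matroids is due to Gupta et al. [11]. They give logarithmic approximations and a logarithmic hardness bound for graphic matroids. Their reduction uses unequal transition costs, whereas ours charge all items equally. Lendl et al. [14] solve the case of two stages. NP-hardness is also known for some caching problems with matroid structure [2, 12]. We are not aware of an earlier classification of the tractable matroid classes.

Our structural argument starts from a theorem of Geelen and Nelson [10] on matroids with two disjoint bases. Our main algorithm combines three classical ideas: counting disjoint paths by determinants [15], testing generating polynomials at random points [4, 16], and splitting a walk at its first visit to a forbidden state.

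The total variation leads to Exact Matching [19], which asks for a perfect matching with exactly $k$ red edges. Its minimum-weight version is solvable in randomized pseudo-polynomial time [16]. A deterministic polynomial algorithm for the unweighted bipartite case has been announced in [6]. For weights encoded in binary, we know of no polynomial-time algorithm.

### 1.2 Problem formulation and contribution

We write $[k]:=\{1,\dots,k\}$ and $x(A):=\sum_{e\in A}x_e$, and we identify sets with their incidence vectors. Let $M$ be a matroid of rank $K$ on a set $E$ of $n$ items, and let $X$ be its set of bases. The matroid is given by one basis and a list $\mathcal A$ of cardinality constraints with

$$X=\{x\in\{0,1\}^E:\ x(E)=K,\ \ x(A)\le K_A\ \ \forall A\in\mathcal A\}.\tag{1}$$

Every matroid has such a description, and its length is part of the input size. The empty list gives Selection, that is, the uniform matroid $U_{K,n}$.

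A solution is a sequence $x=(x^{(1)},\dots,x^{(T)})$ of bases of $M$. Given costs $c^{(t)}\in\mathbb Z^E$, put

$$c(x):=\sum_{t=1}^T {c^{(t)}}^{\top}x^{(t)},\qquad \Delta^{(t)}:=x^{(t+1)}-x^{(t)},\qquad \mathrm{Var}(x):=\sum_{t=1}^{T-1}\|\Delta^{(t)}\|_1 .$$

We consider four problems, with nonnegative integer parameters $\kappa$, $S_e$, $S_t$, and $S$:

- **PEN** (transition cost): minimize $c(x)+\kappa\,\mathrm{Var}(x)$.
- **SW** (switch-wise variation): minimize $c(x)$ subject to $\sum_t|\Delta^{(t)}_e|\le S_e$ for all $e\in E$.
- **TW** (time-wise variation): minimize $c(x)$ subject to $\|\Delta^{(t)}\|_1\le S_t$ for all $t\in[T-1]$.
- **TOT** (total variation): minimize $c(x)$ subject to $\mathrm{Var}(x)\le S$.

The classification uses the following matroids, for $s\ge2$:

- $P_s$ is $U_{s,2s}$ with an additional item $b$ parallel to an item $a$. This is Selection with the single constraint $x_a+x_b\le1$.
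- $D_s$ is the graphic matroid of a cycle of length $s+1$ in which all edges but one are doubled.
- $F_s$ is the graphic matroid of a fan with $s$ spokes and $s-1$ rim edges in which the last spoke is doubled.
- $sU_{1,2}$ is the direct sum of $s$ copies of $U_{1,2}$.

| Problem | Hard families (and their duals) | Proved in |
|---|---|---|
| PEN | $P_s$; $D_s$; $F_s$ | Section 3 |
| SW | $U_{1,s}$ | Section 4.1 |
| TW | $P_s$; $D_s$; $U_{s,2s}\oplus U_{1,2}$; $U_{1,3}\oplus sU_{1,2}$ | Section 4.2 |
| TOT | $P_s$; $D_s$; $F_s$ | Section 4.3 |

Table 1: The hard families for each type of variation.

**Theorem 1.1.** *Let $\mathcal C$ be a class of matroids closed under minors and isomorphism. Consider one of the four problems, restricted to matroids in $\mathcal C$ given by one basis and a description (1).*

*(a) If $\mathcal C$ contains all members of a family listed for this problem in Table 1, or all their duals, then the problem is strongly NP-hard. For TOT, this refers to Turing reductions.*

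*(b) Otherwise, a randomized algorithm with bounded error solves the problem in time polynomial in the input size and in $\max_{e,t}|c_e^{(t)}|$.*

*(c) In case (b), if the problem is SW or if $\mathcal C$ misses some uniform matroid, then a deterministic algorithm solves it in polynomial time for arbitrary costs.*

The algorithms in (c) need only one basis and a membership test for $X$. For classes that miss a uniform matroid, all relevant hard families are graphic. The dichotomy therefore also holds for graphic matroids given as graphs, and for matroids given as matrices over a fixed finite field.

The proof explains where tractability comes from. If no hard family for PEN is present, then every connected component has either few bases or few non-bases of full size. Dynamic programming handles the first kind, and determinants handle the second.

Two observations are used throughout. First, complementing all $x^{(t)}$ preserves every variation and turns (1) into a description of the dual matroid $M^*$ of the same length. Hardness thus passes to dual families. Second, each member of a family in Table 1 is a minor of the next. In case (b), there is hence one $s$ such that $\mathcal C$ excludes the $s$-th member of every listed family and its dual.

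## 2 Matroids without hard minors

We use the terminology of [18]. The *diameter* $\delta(M)$ is the maximum of $|B\setminus B'|$ over all bases $B,B'$. If $\delta(M)\le d$, then $M$ has at most $(n+1)^{2d}$ bases.

We call $M$ *$d$-almost uniform* if all sets of at most $K-d$ items are independent and all sets of at least $K+d$ items are spanning. For $d=0$ these are the uniform matroids, and for $d=1$ the sparse paving matroids. The central result of this section is the following.

**Theorem 2.1.** *For every $s\ge2$ there is a number $d$ with the following property. Let $M$ be a connected matroid with no minor isomorphic to $F_s$, $D_s$, $D_s^*$, $P_s$, or $P_s^*$. If $\delta(M)>d$, then $M$ is $d$-almost uniform and has a $U_{s,2s}$-minor.*

The *fundamental graph* $G$ of $M$ with respect to a basis $B$ is the bipartite graph on $E$ in which $e\in B$ and $f\notin B$ are adjacent if $B-e+f$ is a basis. It is also the fundamental graph of $M^*$ with respect to $E\setminus B$. For $Y\subseteq E$, let $M[Y]$ arise by contracting $B\setminus Y$ and deleting all other items outside $Y$. We use three standard facts [13, 18, 20]:

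- **(G1)** The components of $M$ are the vertex sets of the components of $G$.
- **(G2)** $M[Y]$ has the basis $B\cap Y$ and the fundamental graph $G[Y]$. Every minor has this form for a suitable $B$.
- **(G3)** If $G$ is a forest, then $B'$ is a basis if and only if $G[B\triangle B']$ has a perfect matching.

By (G3), an induced tree in $G$ determines the corresponding minor. An induced path on $2s$ vertices yields $F_s$. An induced *spider*, consisting of a center and $s$ paths of length two starting there, yields $D_s$ or $D_s^*$.

**Theorem 2.2** (Geelen and Nelson [10])**.** *For every $L$ there is a number $d_0$ such that every matroid of rank at least $d_0$ with two disjoint bases has a $U_{L,2L}$-minor or an $LU_{1,2}$-minor.*

From now on, let $L:=(2s)^{2s}$. The graph-theoretic content of the next lemma also follows from [5].

**Lemma 2.3.** *A connected matroid with an $LU_{1,2}$-minor has a minor $F_s$, $D_s$, or $D_s^*$.*

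*Proof.* By (G1) and (G2), some fundamental graph is connected and has an induced matching with $L$ edges. Let $H$ be a minimal connected induced subgraph containing all matched vertices. We may assume that $H$ has no induced path on $2s$ vertices, so all distances in $H$ are at most $2s-2$. Since $H$ has at least $2L$ vertices, some vertex $v$ has degree at least $2s$. Ignoring the partner of $v$, if there is one, we find $s$ neighbors of $v$ that are all matched or all unmatched.

If they are matched, they induce a spider together with their partners and $v$.

Otherwise, each chosen neighbor $u$ is a cut vertex of $H$, by minimality. Choose a neighbor $u'$ of $u$ in a component of $H-u$ that does not contain $v$. Then $u'$ is adjacent to no other neighbor of $v$. Since $H$ is bipartite, we again obtain an induced spider. □

**Lemma 2.4.** *Suppose that a connected matroid $M$ has as a minor the direct sum of $U_{L,2L}$ and a loop or a coloop. Then $M$ has a minor $P_s$ or $P_s^*$.*

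*Proof.* By (G2), there are $B$ and $Y$ with $M[Y]\cong U_{L,2L}$ such that some vertex outside $Y$ has no neighbor in $Y$. As $G$ is connected, some vertex $f$ has distance exactly two from $Y$. Let $g$ be a neighbor of $f$ adjacent to $Y$. By duality, assume $f\in B$.

In $N:=M[Y+f+g]$, the set $\{f,g\}$ is a cocircuit, because $g$ is the only neighbor of $f$. The matroid $N/f$ extends $U_{L,2L}$ by the item $g$, which is not a loop.

Choose $Z\subseteq Y$ of size $L-s$ such that $Z+g$ is independent in $N/f$. Then $N/f/Z$ has rank $s$, the item $g$ is not a loop in it, and any $s$ items of $Y\setminus Z$ are independent.

Starting from $W=\{g\}$, repeatedly add an item of $Y\setminus Z$ that is not spanned in $N/f/Z$ by any subset of $W$ of size at most $s-1$. Each such subset spans at most $s-1$ items of $Y\setminus Z$. Since $s4^s\le L$, we can continue until $|W|=2s$. The restriction of $N/f/Z$ to $W$ is then $U_{s,2s}$.

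Let $N'$ be the restriction of $N/Z$ to $W+f$. In $N'$, the set $\{f,g\}$ is a union of cocircuits. The item $g$ is not a coloop, since $N'/f\cong U_{s,2s}$. Hence $f$ and $g$ are in series, and $N'\cong P_s^*$. □

*Proof of Theorem 2.1.* Take $d_0$ from Theorem 2.2, set $d:=2d_0$, and assume $\delta(M)>d$.

Every minor of $M$ with diameter at least $d_0$ has a $U_{L,2L}$-minor. To see this, take two bases at maximum distance, contract their intersection, and delete all items outside their union. Theorem 2.2 applies, and Lemma 2.3 rules out $LU_{1,2}$. In particular, $M$ has a $U_{s,2s}$-minor.

Contracting all but one item of a circuit $C$ leaves the direct sum of $M/C$ and a loop. The dual statement holds for a cocircuit $C^*$. Lemma 2.4 therefore gives

$$\delta(M/C)<d_0\qquad\text{and}\qquad\delta(M\setminus C^*)<d_0 .\tag{2}$$

Next, $\delta(M\setminus A)\ge\delta(M)-|A|$ for every set $A$. Indeed, given bases $B,B'$, extend $B\setminus A$ and $B'\setminus A$ to bases of $M\setminus A$. The difference $B\setminus B'$ loses at most $|(B\setminus B')\cap A|+|B'\cap A|\le|A|$ items. By (2), every cocircuit of $M$ thus has more than $d_0$ items.

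Suppose that $M/C$ has rank at least $d_0$ for some circuit $C$, and take $d_0$ items of a basis of $M/C$. They contain no cocircuit, because cocircuits of $M/C$ are cocircuits of $M$. Some basis of $M/C$ therefore avoids all of them, contradicting (2).

Hence every circuit has more than $K-d_0$ items. By duality, every set of at least $K+d_0$ items is spanning. □

## 3 Multi-stage matroid optimization with transition cost

### 3.1 Hard families

Costs can be used to prescribe which exchanges are available at each stage. We formalize this as follows.

**Definition 3.1.** A *program* is a sequence of instructions acting on a current basis $B$:

- $\mathrm{swap}(e,f)$ either leaves $B$ unchanged or replaces it by $B-e+f$. The second option requires that $e\in B$, $f\notin B$, and $B-e+f$ is a basis.
- A *test* leaves $B$ unchanged and requires $|B\cap A|=k$, for a given inequality $x(A)\le k$ that is valid for all bases.

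A *run* starts at any basis and complies with all instructions.

The conditions $e\in B$ and $e\notin B$ are tests, using $x_e\le1$ and $x(E-e)\le K$.

**Lemma 3.2.** *Given a program with $T-1$ instructions, one can efficiently construct an integral affine function $\ell$, with linear coefficients in $\{-2,\dots,2\}$, such that $\ell(x)+\mathrm{Var}(x)\ge0$ for all $x\in X^T$. Equality holds exactly for the runs.*

*Proof.* If instruction $t$ is $\mathrm{swap}(e,f)$, consider the term $\|\Delta^{(t)}\|_1+\Delta^{(t)}_e-\Delta^{(t)}_f$. It is nonnegative, and it vanishes exactly if no item other than $e$ leaves and no item other than $f$ enters. For a test, consider $\|\Delta^{(t)}\|_1+k-x^{(t)}(A)$. The sum of all terms has the required form. □

It thus suffices to show that deciding the existence of a run is NP-hard. Most of our reductions start from the following problem.

**Problem 3.3** (Either-Or)**.** *We are given bits with initial values, a set of target bits, and a sequence of choices $[\,j\to i\mid j'\to i'\,]$, each on four distinct bits. The operation $j\to i$ requires $j=1$ and $i=0$, and sets $j=0$ and $i=1$.*

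*Question: Can we execute exactly one operation of each choice, in the given order, so that all target bits end at one?*

**Lemma 3.4.** *Either-Or is NP-complete.*

*Proof.* We reduce from 3-Dimensional Matching [9] on sets $J,I,H$ of equal size. Each element becomes a bit, initially one in $J$ and zero in $I\cup H$. The targets are the bits in $H$. For each triple $(j,i,h)$, take new bits $u=u'=1$ and $v=v'=0$, and append the choices

$$[\,j\to i\mid u\to v\,],\qquad[\,u\to h\mid u'\to v'\,].$$

Given a matching, execute the left operations for its triples and the right operations for all other triples. Conversely, in a solution each $h\in H$ is set by some triple, which must also have executed $j\to i$. Bits in $J\cup I$ change at most once, so these triples form a matching. □

To simulate an instance, we fix the initial basis by tests, simulate each choice, and finally test the targets. A bit $j$ is represented either by a single item or by a parallel pair $\{p_j,q_j\}$, where $p_j$ stands for one and $q_j$ for zero.

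**Theorem 3.5.** *PEN is strongly NP-hard for Selection with one constraint $x_a+x_b\le1$, and for the matroids $D_s$. This holds even if $\kappa=1$ and all costs lie in $\{-2,\dots,2\}$.*

*Proof.* In the first case, bits are single items, and $a,b\notin B$ between choices. We simulate a choice by

$$\mathrm{swap}(j,a),\ \ \mathrm{swap}(j',b),\ \ \text{test }x_a+x_b=1,\ \ \mathrm{swap}(a,i),\ \ \mathrm{swap}(b,i'),\ \ \text{test }a,b\notin B .$$

Exactly one of the first two swaps is executed. If $a$ enters, it must be exchanged for $i$. If $b$ enters, it must be exchanged for $i'$. The matroid used here is a minor of $P_s$ for large $s$.

The matroid $D_s$ consists of $s$ parallel pairs and one further item $z$. Its bases are the sets of $s$ items with at most one item from each pair. Thus exactly one pair is empty if $z\in B$, and none otherwise. We represent bits by pairs, keep $z\notin B$ between choices, and use

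$$\mathrm{swap}(p_j,z),\ \ \mathrm{swap}(p_{j'},z),\ \ \text{test }z\in B,$$

$$\mathrm{swap}(q_i,q_j),\ \ \mathrm{swap}(q_{i'},q_{j'}),\ \ \mathrm{swap}(z,p_i),\ \ \mathrm{swap}(z,p_{i'}),\ \ \text{test }z\notin B .$$

After the first test, pair $j$ or pair $j'$ is empty. Each later swap can only insert an item into the empty pair. If pair $j$ is empty, the only way to remove $z$ is to execute $\mathrm{swap}(q_i,q_j)$ and $\mathrm{swap}(z,p_i)$, which realizes $j\to i$. The other case is symmetric. □

In a fan, only neighboring positions interact, so we start from a planar problem.

**Problem 3.6** (Planar 1-in-3-SAT)**.** *We are given variables in a linear order and two lists of clauses, each clause consisting of three variables. Within a list, no clause contains a variable lying strictly between two consecutive variables of an earlier clause.*

*Question: Is there an assignment with exactly one true variable in each clause?*

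This problem is NP-complete by Mulzer and Rote [17]. Their instances come with a crossing-free rectilinear drawing, with the variables on a line and the clauses above and below it. Sorting the clauses on each side by their distance from the line gives the two lists.

**Theorem 3.7.** *PEN is strongly NP-hard for the fans $F_s$, even if $\kappa=1$ and all costs lie in $\{-2,\dots,2\}$.*

*Proof.* Number the items of $F_s$ by $1,\dots,2s$ along the path that is its fundamental graph, so that the odd items form the basis. Define the *heights* $h_k:=x([k])-\lfloor k/2\rfloor$ for $k\in[2s-1]$.

In the basis of odd items, the odd heights are one and the even heights are zero. Exchanging items $k$ and $k+1$ flips $h_k$. By (G3), the bases therefore correspond exactly to the binary height vectors in which no even height exceeds a neighboring odd height. Moreover, the conditions $0\le h_k\le1$ give a description (1).

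The conditions $h_k=0$ and $h_k=1$ are tests. So is $h_{k-1}=h_k$, which just fixes $x_k$. The two swaps between items $k$ and $l+1$ provide an instruction $\mathrm{shift}(k,l)$. It adds a freely chosen common value in $\{-1,0,1\}$ to $h_k,\dots,h_l$, provided that the result is a basis.

We use the odd heights as memory cells $y_j:=h_{2j-1}$. All even heights are zero initially and between the following operations:

- $\mathrm{check}(y_j=\beta)$ is a test.
- $\mathrm{guess}(j)$ gives $y_j$ an arbitrary value. It is $\mathrm{shift}(2j-1,2j-1)$.
- $\mathrm{equal}(j)$ requires $y_j=y_{j+1}$. It consists of $\mathrm{shift}(2j,2j)$, the tests $h_{2j-1}=h_{2j}=h_{2j+1}$, another $\mathrm{shift}(2j,2j)$, and the test $h_{2j}=0$.
- $\mathrm{add}(j)$ adds any common value to $y_j$ and $y_{j+1}$ that keeps both binary. It consists of $\mathrm{shift}(2j,2j)$, $\mathrm{shift}(2j-1,2j+1)$, $\mathrm{shift}(2j,2j)$, and the test $h_{2j}=0$.

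Each operation defines a symmetric relation on $\{0,1\}^s$. Using the first three, we can set a cell to a constant or copy it to a neighbor.

Store the variables in cells $2,4,6,\dots$ For a clause in cells $i<j<k$ with values $\alpha,\beta,\gamma$, proceed as follows.

1. Copy $y_i$ rightward up to cell $j-2$, and $y_k$ leftward down to cell $j+2$. Set $y_{j-1}=y_{j+1}=0$.
2. Apply $\mathrm{add}(j-1)$, $\mathrm{equal}(j-2)$, $\mathrm{add}(j)$, $\mathrm{equal}(j+1)$, and $\mathrm{check}(y_j=1)$.
3. Apply $\mathrm{add}(j)$, $\mathrm{check}(y_{j+1}=0)$, $\mathrm{add}(j-1)$, and $\mathrm{check}(y_{j-1}=0)$.

Step 2 is forced to add $\alpha$ and then $\gamma$ to $y_j$, so it can be passed if and only if $\alpha+\beta+\gamma=1$. Step 3 restores $y_j=\beta$. Only cells strictly between $i$ and $j$ or between $j$ and $k$ are overwritten, and later clauses of the same list contain no variable stored there.

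Each list thus yields a sequence of operations that can be completed exactly from those states whose variables satisfy its clauses. Apply the operations of the first list in reverse order, followed by those of the second list. By symmetry of the relations, a run exists if and only if some state at the junction satisfies both lists. □

### 3.2 Algorithms

The following algorithm handles Selection with forbidden sets. It includes bounds on the variation, since we reuse it in Section 4.

**Theorem 3.8.** *Let $\mathcal N$ be a list of $K$-subsets of $E$. Consider the sequences of $K$-subsets outside $\mathcal N$ with $\|\Delta^{(t)}\|_1\le S_t$ for all $t$ and $\mathrm{Var}(x)\le S$. With error probability at most $\varepsilon$, we can find such a sequence of minimum cost, or decide that none exists. The running time is polynomial in $n$, $T$, $|\mathcal N|$, $\max_{e,t}|c_e^{(t)}|$, and $\log(1/\varepsilon)$.*

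*Proof.* Adding a constant to all coefficients, we may assume that the costs are nonnegative. For $t\in[T-1]$, let $s_t:=\min\{\lfloor S_t/2\rfloor,n\}$ and

$$Q_t:=I+y\,U_tV_t ,$$

where $y$ is an indeterminate and $U_t,V_t$ are $n\times s_t$ and $s_t\times n$ matrices of further indeterminates.

Let $B,B'$ be $K$-sets and $m:=|B\setminus B'|$. In the submatrix $Q_t[B,B']$, the $m$ rows indexed by $B\setminus B'$ are multiples of $y$ and have rank at most $s_t$. Hence its determinant is divisible by $y^m$, and it vanishes if $m>s_t$. If $m\le s_t$, the coefficient of $y^m$ is nonzero, because $U_tV_t$ can be specialized to the matrix of a bijection from $B\setminus B'$ to $B'\setminus B$.

Let $Q_0$ and $Q_T$ be $K\times n$ and $n\times K$ matrices of indeterminates. With further indeterminates $z$ and $\xi_{e,t}$, define

$$R_t:=Q_{t-1}\,\mathrm{diag}\big(\xi_{e,t}\,z^{c_e^{(t)}}\big)_{e\in E}\quad(t\in[T]),\qquad R_{T+1}:=Q_T .$$

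Add artificial stages $0$ and $T+1$ with the single state $[K]$. The *weight* of a sequence of states $B_r,\dots,B_t$ is $\prod_{\tau=r+1}^t\det R_\tau[B_{\tau-1},B_\tau]$. By the Cauchy–Binet formula, the total weight of all sequences from $B$ at stage $r$ to $B'$ at stage $t$ is

$$Z(r,B;t,B')=\det\big((R_{r+1}\cdots R_t)[B,B']\big).$$

Let $W(t,B')$ be the total weight of those sequences from stage $0$ to $B'$ at stage $t$ that avoid $\mathcal N$ at stages $1,\dots,t-1$. Splitting every other sequence at its first forbidden state gives

$$W(t,B')=Z(0,[K];t,B')-\sum_{r=1}^{t-1}\ \sum_{B\in\mathcal N}W(r,B)\,Z(r,B;t,B').\tag{3}$$

This recursion computes $W^*:=W(T+1,[K])$ from $T|\mathcal N|$ intermediate values.

The weight of a complete sequence $x$ is nonzero exactly if $x$ obeys the bounds $S_t$. In that case, it has the exponent $c(x)$ in $z$ and the smallest exponent $\mathrm{Var}(x)/2$ in $y$. Different sequences have different monomials in $\xi$, so their weights do not cancel. The optimal value is therefore the smallest $\gamma$ such that, for some $m\le S/2$, the coefficient of $z^\gamma y^m$ in $W^*$ is a nonzero polynomial.

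These coefficients have degree at most $3K(T+1)$. Substitute random integers for all indeterminates except $y$ and $z$, and compute $W^*$ by (3) and interpolation. By the Schwartz–Zippel lemma [21], integers of polynomial bit length make the error probability exponentially small. All computed numbers also have polynomial length, since each $W(t,B')$ is a sum of at most $2^{nT}$ weights.

To find a solution, go through all pairs $(e,t)$ and permanently set $\xi_{e,t}:=0$ whenever this leaves the optimal value unchanged. The remaining pairs form an optimal sequence. □

**Lemma 3.9.** *Let $M$ be $d$-almost uniform and described by (1). Every $K$-set $N$ that is not a basis satisfies $|N\triangle A|<3d$ for some $A\in\mathcal A$.*

*Proof.* The set $N$ violates some constraint $x(A)\le K_A$. As the constraint is valid for all bases, we have $\mathrm{rank}(A)\le K_A<|N\cap A|\le K$. Hence $N\cap A$ is dependent and $A$ is not spanning. This gives $|N\cap A|>K-d$ and $|A|<K+d$, and the claim follows. □

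**Theorem 3.10.** *Theorem 1.1 holds for PEN.*

*Proof.* Part (a) follows from Theorems 3.5 and 3.7.

For (b), take $d$ from Theorem 2.1 and compute the components of $M$ by (G1). Fixing the given basis outside a component turns (1) into a description of that component. For each component and each $S\le nT$, we compute the minimum cost of a sequence with variation at most $S$.

To this end, enumerate the bases of the component by single exchanges, and stop if there are more than $(n+1)^{2d}$. If the enumeration finishes, we solve a shortest path problem whose nodes record the stage, the basis, and the variation used so far. Otherwise, the component is $d$-almost uniform by Theorem 2.1. We then list its non-bases in polynomial time by Lemma 3.9 and apply Theorem 3.8.

Dynamic programming over the components now yields the minimum cost $\mathrm{OPT}(S)$ of a sequence of bases of $M$ with variation at most $S$. The optimal value of PEN is

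$$\min_{0\le S\le nT}\big(\mathrm{OPT}(S)+\kappa S\big).\tag{4}$$

For (c), choose $s$ so large that $\mathcal C$ also excludes $U_{s,2s}$. Then all components have diameter at most $d$, and Theorem 3.8 is never used. □

The linear programming approach of [3] has a smaller range, which we can determine exactly.

**Proposition 3.11.** *Replacing $X$ by $\mathrm{conv}(X)$ preserves the optimal value of all instances of PEN on $M$ if and only if every component of $M$ is uniform.*

*Proof.* Sufficiency follows by applying [3, Lemma 2.1] to each component.

A non-uniform component has a fundamental graph that is connected but not complete bipartite. This graph has an induced path on four vertices, so $M$ has an $F_2$-minor. Its bases are the pairs in $\{a,b,g,h\}$ other than $\{a,b\}$. Consider the program that starts and ends by testing $B=\{g,h\}$ and otherwise reads

$$\mathrm{swap}(h,a),\ \ \mathrm{swap}(g,b),\ \ \text{test }x_a+x_b=1,\ \ \mathrm{swap}(a,g),\ \ \mathrm{swap}(b,h).$$

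At the middle test, the basis is $\{a,g\}$ or $\{b,h\}$, and neither of the last two swaps can be executed. So there is no run. However, executing half of each swap stays in $\mathrm{conv}(X)$ and makes the function of Lemma 3.2 vanish. Large costs fix the items outside the minor. □

## 4 Multi-stage matroid optimization under bounded variation

### 4.1 Switch-wise variation

Here the classification follows quickly from the results of [3].

**Theorem 4.1.** *Theorem 1.1 holds for SW.*

*Proof.* Strong NP-hardness for the matroids $U_{1,s}$ is [3, Theorem 3.4].

Now let $\mathcal C$ exclude $U_{1,s}$ and its dual. A vertex of large degree in a fundamental graph would yield one of these minors. So would a long induced path, since contracting the rim of a fan makes its spokes parallel. By (G1), all components therefore have bounded size.

The problem decomposes over the components. For a bounded number of items, the dynamic program of [3, Theorem 3.5] applies to arbitrary feasible sets. Its states record the stage, the basis, and the number of changes of each item. □

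### 4.2 Time-wise variation

A bound per stage couples the components of $M$, which creates further hard families.

We replace swaps by the instruction $\mathrm{move}(O,I)$, for disjoint sets $O,I\subseteq E$. It *must* exchange one item of $O$ for one item of $I$. To enforce it, set $S_t:=2$ and add the term $2+\Delta^{(t)}(O)-\Delta^{(t)}(I)$ to the objective. For a test, set $S_t:=0$ and add $k-x^{(t)}(A)$. Under these bounds, all terms are nonnegative, and their sum vanishes exactly for the runs.

**Theorem 4.2.** *TW is strongly NP-hard for every minor-closed class containing one of the families $P_s$, $D_s$, $U_{s,2s}\oplus U_{1,2}$, or $U_{1,3}\oplus sU_{1,2}$. This holds even if $S_t\in\{0,2\}$ for all $t$.*

*Proof.* For the first two families, we simulate each $\mathrm{swap}(e,f)$ in the proof of Theorem 3.5.

For $P_s$, take new items $u,v,w$, of which only $u$ is selected initially, and use

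$$\mathrm{move}(\{e,u\},\{f,v\}),\ \ \mathrm{move}(\{u,v\},\{w\}),\ \ \text{test }u,v\notin B .$$

Exactly one of $u,v$ must be selected after the first move. That move therefore exchanges either $e$ for $f$ or $u$ for $v$.

For $D_s$, take a new parallel pair $\{u,v\}$ with $u$ selected. Use the same first move, followed by the test $x_u+x_v=1$.

For the other two families, we simulate the choices of Either-Or directly. Note that every exchange takes place within one component.

In $U_{K,n}\oplus U_{1,2}$, the bits are the items of the first summand. The second summand is $\{g,h\}$, with $g$ selected between choices. We use

$$\mathrm{move}(\{j,g\},\{i,h\}),\ \ \mathrm{move}(\{j',g\},\{i',h\}),\ \ \mathrm{move}(\{h\},\{g\}).$$

Exactly one of the first two moves exchanges $g$ for $h$. The other one executes its operation on the bits.

In $U_{1,3}\oplus sU_{1,2}$, the bits are the parallel pairs. The first summand is $\{g,h,h'\}$, with $g$ selected between choices. We use

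$$\mathrm{move}(\{g,p_j\},\{h,q_j\}),\ \ \mathrm{move}(\{g,p_{j'}\},\{h',q_{j'}\}),\ \ \text{test }g\notin B,$$

$$\mathrm{move}(\{h,q_i\},\{g,p_i\}),\ \ \mathrm{move}(\{h',q_{i'}\},\{g,p_{i'}\}),\ \ \text{test }g\in B .$$

The first summand uses either the first and third move or the second and fourth. The remaining two moves execute $j'\to i'$ or $j\to i$, respectively. □

**Theorem 4.3.** *Theorem 1.1 holds for TW.*

*Proof.* Part (a) is Theorem 4.2.

For (b), note that a long fan has a minor $U_{1,3}\oplus sU_{1,2}$, by (G2) and (G3). Hence $\mathcal C$ excludes some fan, and Theorem 2.1 applies after increasing $s$. Remove all loops and coloops, so that each component has a $U_{1,2}$-minor. There are three cases.

1. Some component has diameter greater than $d$. It is then $d$-almost uniform and has a $U_{s,2s}$-minor. As $U_{s,2s}\oplus U_{1,2}$ is excluded, there is no other component. Lemma 3.9 and Theorem 3.8 apply.

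2. There are at most $s$ components, each of diameter at most $d$. Then $\delta(M)\le sd$, and we solve a shortest path problem over all pairs of a stage and a basis.

3. There are more than $s$ components. A component with at least three items has a minor $U_{1,3}$ or $U_{2,3}$, given by a path on three vertices in its fundamental graph. Together with $s$ other components, this would give an excluded minor. So all components are $U_{1,2}$.

In the last case, the instance consists of free binary switches, whose tractability is also noted in [3]. Let $y_i^{(t)}\in\{0,1\}$ be the state of component $i$. With integer variables $u_i^{(t)},v_i^{(t)}\ge0$, the constraints are

$$y_i^{(t+1)}-y_i^{(t)}-u_i^{(t)}+v_i^{(t)}=0,\qquad\sum_i\big(u_i^{(t)}+v_i^{(t)}\big)\le\lfloor S_t/2\rfloor .$$

In each column, the absolute values of the coefficients sum to at most two. Such integer programs reduce to weighted matching and are solvable in polynomial time [7], [20, Chapter 36].

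For (c), choose $s$ so that $U_{s,2s}$ is excluded as well. Then the first case does not occur. □

### 4.3 Total variation

**Theorem 4.4.** *Theorem 1.1 holds for TOT.*

*Proof.* The proof of Theorem 3.10 computes $\mathrm{OPT}(S)$ for all $S$, which shows (b) and (c). Formula (4) reduces PEN to $nT+1$ instances of TOT with the same matroid and costs, which shows (a). □

In particular, Selection with bounded total variation, the case left open in [3], is solvable in randomized pseudo-polynomial time. We finally show what a polynomial-time algorithm would amount to.

**Theorem 4.5.** *TOT for Selection is polynomial-time equivalent to finding a minimum-weight perfect matching with exactly $k$ red edges in a bipartite graph.*

*Proof.* Let a bipartite graph have sides $J$ and $I$ of size $m$ and integer weights $w$. The items are its vertices and its red edges, and $K:=m$. Our program first tests $B=J$. It then contains $\mathrm{swap}(j,i)$ for each non-red edge $ji$, and $\mathrm{swap}(j,e)$ followed by $\mathrm{swap}(e,i)$ for each red edge $e=ji$. Finally, it tests $B=I$.

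The runs correspond to the perfect matchings, and $k$ red edges correspond to variation $S:=2(m+k)$. Take $\ell$ from Lemma 3.2. If $\mathrm{Var}(x)\le S$, then $\ell(x)\ge-S$, with equality exactly for the runs of variation $S$.

On runs, the weight of the matching equals the linear function $w(x):=\sum_{ji}w_{ji}\Delta_i^{(t_{ji})}$, where $t_{ji}$ is the swap through which edge $ji$ inserts $i$. For all $x$, we have $|w(x)|\le\|w\|_1$. Minimizing $(2\|w\|_1+1)\,\ell(x)+w(x)$ subject to $\mathrm{Var}(x)\le S$ therefore solves the matching problem.

Conversely, take an instance of TOT. Introduce $K$ sources, $K$ sinks, and vertices $(e,t)^-$ and $(e,t)^+$ for all items and stages. Add the following edges, with weight zero unless stated otherwise:

- from each source to each $(e,1)^-$, and from each $(e,T)^+$ to each sink;
- from each $(e,t)^+$ to each $(f,t+1)^-$, colored red if $e\ne f$;
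- from $(e,t)^+$ to $(e,t)^-$, with weight $-c_e^{(t)}$, meaning that $e$ is not selected at stage $t$.

This graph is bipartite. Each perfect matching defines a sequence $x$ of $K$-sets, has weight $c(x)$ up to a constant, and contains at least $\mathrm{Var}(x)/2$ red edges. Each sequence arises from a matching with exactly this many red edges. It remains to try all $k\le\min\{S/2,\,nT\}$. □

## 5 Conclusion and future research

We determined, for every minor-closed class of matroids given by cardinality constraints and for four ways of limiting change, whether the multi-stage problem is strongly NP-hard or solvable in randomized pseudo-polynomial time. With transition costs, the components in a tractable class have bounded diameter or are almost uniform. Selection thus lies very close to the boundary: one conflict between two items crosses it, while an explicit list of forbidden selections does not.

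For almost uniform matroids that are not uniform, we do not know whether PEN and TW can be solved deterministically in pseudo-polynomial time, or in polynomial time for costs encoded in binary. The first open case is Selection with a single forbidden set. For TOT, Theorem 4.5 ties the corresponding question to Exact Matching. Our classification also assumes that the matroid is the same at all stages and that $T$ is part of the input. It would be interesting to find the hard families when the number of stages is fixed.
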